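# Sharp bounds on the number of encoders in two-group post-training bias mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franks, Miroshnikov and Kotsiopoulos reduce the bias of a trained model by subtracting from its raw score a linear combination of $m$ fixed functions, called encoders. We ask how large $m$ must be for such a family to come within $\varepsilon$ of the bias-performance frontier of all demographically blind models. We work at the population level, with two groups, a response in $[0,1]$, and square loss or cross-entropy.

Suppose that the regression function and the group posterior have a joint density bounded below near a point where the regression function is biased. Then, whatever the encoders, statistical parity at $r$ equally spaced candidate cutoffs in a suitable interval requires $m\gtrsim\min\{r\varepsilon^{-1/2},\varepsilon^{-1}\}$. Serving all threshold measures with densities of a sufficiently large fixed Lipschitz constant requires $m\gtrsim\varepsilon^{-1}$. We also construct a distribution on which the Wasserstein-1 bias alone requires $m\gtrsim\varepsilon^{-1/2}$.

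All three bounds are attained when the features are atomless and, for cross-entropy, the regression function is bounded away from $0$ and $1$. The encoders that attain them use the true distribution and need not be explainable.

**Keywords.** ML fairness, bias mitigation, post-processing, efficient frontier, Kolmogorov width.

**AMS subject classification.** 41A46, 49Q22, 68T01, 90C29.

## 1 Introduction

A lender often has to build a scoring model before knowing which cutoff will be applied to it, which fairness metric a reviewer will use, or how much bias will be tolerated. The model must also be demographically blind, meaning that it cannot take the protected attribute as an input. It is therefore useful to prepare one family of models from which a good member can be picked later.

Franks, Miroshnikov and Kotsiopoulos [1] propose a linear family. Given a trained raw score $f_*$, a link $\sigma$ and encoders $w=(1,w_1,\dots,w_m)$, they set

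$$\mathcal F(f_*;w)=\{\sigma(f_*-\theta\cdot w):\ \theta\in\mathbb R^{m+1}\}.\tag{1.1}$$

Over this family they minimize $\mathcal L+\omega\mathcal B$, where $\mathcal L$ is a loss and $\mathcal B$ averages the disparity in acceptance rates over a measure $\mu$ on thresholds. Linearity lets them assemble the explanation of any member from explanations of $f_*$ and of the encoders. Thus $m$ governs the cost of both optimization and explanation. They compare additive functions, trees and Shapley values as encoders, and find that larger families often do better. They do not bound the distance between the resulting frontier and the best possible one.

The best possible frontier is well studied. When the protected attribute is available, Chzhen and Schreuder [2] show that the optimal models for square loss and a Wasserstein-2 bias form a line segment, so one encoder suffices. Wang, Zhang and Wong [3] solve the corresponding two-group Wasserstein-1 problem. Optimal blind rules depend on the regression function $\eta$ and a signed group posterior $\Delta$ [4, 5]. Generali Lince et al. [6] characterize blind optima under Wasserstein-2 and total variation penalties through optimal transport. These blind characterizations describe one optimum at a time, and do not give the dimension of a space that approximates all of them.

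Other works use randomized predictors on a grid [7], or learn one predictor that can be post-processed for many later constraints [8, 9]. Approximate dimension has been studied for families of losses [10] and for lists of fairness criteria [11]. To our knowledge, no lower bound on the number of encoders in (1.1) was known, and no optimal upper bound.

We prove both. Each lower bound below holds for arbitrary encoders, including ones chosen with full knowledge of the distribution.

| Metrics the family must serve | Encoders needed for accuracy $\varepsilon$ | The lower bound holds for |
|---|---|---|
| Parity at any one of $r$ equally spaced cutoffs in a suitable interval | $\Theta(\min\{r\varepsilon^{-1/2},\varepsilon^{-1}\})$ | every distribution satisfying (H) |
| All threshold measures with $C_0$-Lipschitz density, $C_0$ large | $\Theta(\varepsilon^{-1})$ | every distribution satisfying (H) |
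| All metrics of Definition 2.1 | $\Theta(\varepsilon^{-1})$ | every distribution satisfying (H) |
| The Wasserstein-1 bias alone | $\Theta(\varepsilon^{-1/2})$ | one explicit distribution |

Hypothesis (H) is a local density condition, stated in Section 3, and both synthetic examples of [1] satisfy it. The upper bounds assume atomless features. For cross-entropy, the bound $O(\varepsilon^{-1})$ also assumes that $\eta$ is bounded away from $0$ and $1$.

The first row measures the cost of postponing the choice of cutoff, which is a central motivation in [1]. With a known cutoff, the best $m$ encoders leave a gap of order $m^{-2}$. With an unknown cutoff, the gap is of order $m^{-1}$. Once that cost is paid, all the other metrics of Definition 2.1 cost only a constant factor more.

The lower bounds rest on the fact that optimal blind scores jump along curves in the $(\eta,\Delta)$-plane, and these curves move with the penalty and the cutoff. Linear combinations of near-optimal models therefore approximate many almost orthogonal waves. Moving jumps are a known obstruction to linear approximation in model reduction [12]. The use of orthogonal waves follows Barron [13], and the phase condition is that of Hörmander [14]. Here the argument must start from the loss and bias values alone, and must survive a saturating link.

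**Structure of the paper.** Section 2 introduces the notation and the frontier gap. Section 3 states the lower bounds, and Section 4 gives encoders that attain them. The appendix contains the auxiliary lemmas and the proofs.

## 2 Preliminaries

### 2.1 Notation and hypotheses

Let $X\in\mathbb R^n$ have law $P$, let $Y\in[0,1]$ be the response, and let $G\in\{0,1\}$ be the protected attribute. Assume that $p:=\min_k\mathbb P(G=k)>0$. Define

$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \Delta(x)=\frac{\mathbb P(G=0\mid X=x)}{\mathbb P(G=0)}-\frac{\mathbb P(G=1\mid X=x)}{\mathbb P(G=1)},$$

and put $Z=(\eta,\Delta)$. Then $|\Delta|\le 1/p$ and $\mathbb E\Delta=0$. Every result is proved in each of two settings.

- **(R) Regression.** The loss is $\ell(y,\eta)=y^2-2y\eta$, which is square loss up to a term independent of the model. The link $\sigma$ clips to $[0,1]$.
- **(C) Classification.** The loss is $\ell(y,\eta)=-\eta\log y-(1-\eta)\log(1-y)$, the link is logistic, and $0<\eta<1$.

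A *score* is a Borel function $g:\mathbb R^n\to\sigma(\mathbb R)$. Its loss is $\mathcal L(g)=\mathbb E\,\ell(g,\eta)$. Its raw version $\hat g$ is $g$ in (R) and $\operatorname{logit}g$ in (C).

We have $\partial_y\ell(y,\eta)=b(y)(y-\eta)$, where $b=2$ in (R) and $b(y)=1/(y(1-y))$ in (C). Since $b\ge2$, the excess loss satisfies

$$d(y,\eta):=\ell(y,\eta)-\ell(\eta,\eta)=\int_\eta^y b(s)(s-\eta)\,ds\ \ge\ (y-\eta)^2.\tag{2.1}$$

Throughout, $\varepsilon\in(0,1)$. Positive constants $c,C$ may change between occurrences. They never depend on $\varepsilon$, $f_*$, the encoders or the number of cutoffs.

### 2.2 Distribution-based fairness metrics

The disparity of a score at a threshold $t$ is

$$B_g(t)=\mathbb P(g(X)>t\mid G=0)-\mathbb P(g(X)>t\mid G=1)=\mathbb E[\Delta\mathbf 1_{\{g>t\}}].$$

**Definition 2.1.** Let $\mu$ be a Borel probability measure on $\mathbb R$, and let $h:[-1,1]\to[0,\infty)$ be 1-Lipschitz with $h(0)=0$. The associated *bias metric* is

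$$\mathcal B^h_\mu(g)=\int h(B_g(t))\,\mu(dt).$$

When $h=|\cdot|$ we write $\mathcal B_\mu$. If moreover $\mu$ is the point mass at $t$, we write $\mathcal B_t$.

Up to normalization, these are the metrics of [1, Section 3] with $h(0)=0$. For $\mu$ uniform on $[0,1]$, the choice $h=|\cdot|$ gives the Wasserstein-1 bias $\mathcal B_{W_1}$. The choice $h(z)=z^2/2$ gives a multiple of the energy bias. We do not treat metrics in which $\mu$ depends on the score.

**Remark 2.1.** In [1], regression models are not clipped. Clipping increases neither the loss nor any of these metrics, so our lower bounds apply to unclipped models too. Our upper bounds in (R) use models that already take values in $[0,1]$.

### 2.3 The frontier gap

Fix any Borel function $f_*$. Encoders are arbitrary real Borel functions of $x$.

**Definition 2.2.** The *gap* of a family $\mathcal F$ for a metric $\mathcal B$ is

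$$\operatorname{gap}(\mathcal F;\mathcal B)=\sup_g\ \inf_{f\in\mathcal F}\ \max\{\mathcal L(f)-\mathcal L(g),\ \mathcal B(f)-\mathcal B(g)\},$$

where $g$ ranges over all scores of finite loss. For a collection $\mathfrak B$ of metrics, $m^*(\varepsilon;\mathfrak B)$ is the least $m\ge1$ for which some family (1.1) has gap at most $\varepsilon$ for every $\mathcal B\in\mathfrak B$.

The encoders are shared by the metrics, while $\theta$ may be chosen anew for each metric and each point of its frontier.

For a fixed metric, write

$$\operatorname{reg}_\omega(f)=\mathcal L(f)+\omega\mathcal B(f)-\inf_g\{\mathcal L(g)+\omega\mathcal B(g)\}.$$

Applying Definition 2.2 to a near-minimizer $g$ shows that

$$\operatorname{gap}(\mathcal F;\mathcal B)\le\varepsilon\ \Longrightarrow\ \text{for each }\omega\in[0,1]\text{ some }f\in\mathcal F\text{ has }\operatorname{reg}_\omega(f)\le3\varepsilon.\tag{2.2}$$

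The lower bounds use only the conclusion of (2.2). They therefore also limit the exact minimizers of the penalized problem in [1].

## 3 Lower bounds on the number of encoders

The first two results use the following hypothesis.

**(H)** There is a point $(t_0,v_0)\in(0,1)\times\mathbb R$ with $B_\eta(t_0)\ne0$ such that, on a neighborhood of this point, the law of $Z$ dominates a positive multiple of Lebesgue measure.

**Example 3.1.** Consider the Gaussian models (M1) and (M2) of [1], with features independent given $G$. There $\eta$ is an increasing function of $\sum_ix_i$, and $\Delta$ is an increasing function of the log-likelihood ratio of the groups. The derivatives of that log-ratio in $x_2$ and $x_3$ are different constants. Hence $x\mapsto Z(x)$ is a submersion, and the law of $Z$ dominates a multiple of Lebesgue measure near each point of its range. The mean of $\sum_iX_i$ differs between the groups, so $B_\eta(t_0)\ne0$ for some $t_0\in(0,1)$. Thus (H) holds.

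### 3.1 Statistical parity at candidate cutoffs

**Theorem 3.1.** *Assume (H). There are a nondegenerate interval $\mathcal I\subset(0,1)$ and $c>0$, depending on the distribution, with the following property. If $t_1,\dots,t_r\in\mathcal I$ have pairwise distances at least $\sqrt\varepsilon$, then*

$$m^*(\varepsilon;\{\mathcal B_{t_1},\dots,\mathcal B_{t_r}\})\ge c\,r\,\varepsilon^{-1/2}.$$

*Proof.* See Appendix A.3. ∎

**Remark 3.1.** The optimal rules used in the proof have only two parameters, the cutoff and the penalty, on which they depend nonlinearly. The obstruction thus comes from the linearity of (1.1), which is also what allows explanations to be reused.

### 3.2 Threshold measures with Lipschitz densities

The threshold-discrete estimator of [1] assumes that $\mu$ has a Lipschitz density. This restriction does not reduce the order of $m^*$.

**Theorem 3.2.** *Assume (H). There are $C_0,c>0$, depending on the distribution, such that*

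$$m^*\big(\varepsilon;\{\mathcal B_\mu:\ \mu\text{ has a }C_0\text{-Lipschitz density on }[0,1]\}\big)\ge c\,\varepsilon^{-1}.$$

*Proof.* See Appendix A.4. ∎

### 3.3 The Wasserstein bias

The uniform measure singles out no threshold. Even so, competition between subpopulations can create a moving jump in the optimal score.

**Theorem 3.3.** *There is a distribution with $X$ uniform on $[0,1]$, $p=1/2$ and $\eta\in[1/4,3/4]$ for which*

$$m^*(\varepsilon;\{\mathcal B_{W_1}\})\ge c\,\varepsilon^{-1/2}\qquad\text{for all }\varepsilon\in(0,1).$$

*Proof.* See Appendix A.5. ∎

## 4 Encoders of optimal size

We take $f_*$ itself as one encoder. The family (1.1) then contains $\sigma(v)$ for every $v$ in the span of the other encoders.

### 4.1 One metric

Storing a model for every bias level would take order $\varepsilon^{-1}$ encoders. To do better, we split the population into parts of geometrically decreasing mass, and offer a shorter list of models on each successive part.

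**Theorem 4.1.** *Let $P$ be atomless, and let $\mathcal B^h_\mu$ be a bias metric with $h$ convex. Then*

$$m^*(\varepsilon;\{\mathcal B_\mu^h\})\le C\varepsilon^{-1/2},$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix B.1. ∎

### 4.2 All metrics at once

Here the encoders are indicators of consecutive bins along a Hilbert curve in the $(\eta,\Delta)$-plane. A model in (1.1) cannot randomize, so each bin must receive a single score. We choose the bin lengths so that this can be done at no cost in the rate.

**Theorem 4.2.** *Let $P$ be atomless and $\eta\in\mathcal S:=[\kappa,1-\kappa]$, where $\kappa=0$ in (R) and $\kappa>0$ in (C). For every $\delta\in(0,1)$ there is a partition of $\mathbb R^n$ into at most $4/\delta+1$ Borel cells with the following property. For every $\mathcal S$-valued score $g$ there is an $\mathcal S$-valued score $f$, constant on each cell, such that*

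$$\mathcal L(f)\le\mathcal L(g)+C\delta,\qquad\sup_t|B_f(t)-B_g(t)|\le C\delta.\tag{4.1}$$

*Consequently, $m^*(\varepsilon;\mathfrak B)\le C\varepsilon^{-1}$ for the collection $\mathfrak B$ of all metrics in Definition 2.1. The constants depend only on $p$ and $\kappa$.*

*Proof.* See Appendix B.3. ∎

**Corollary 4.3.** *Assume (H) and the hypotheses of Theorem 4.2. Let $t_1,\dots,t_r$ be the midpoints of a division of $\mathcal I$ into $r$ equal intervals. Uniformly in $r$ and $\varepsilon$,*

$$m^*(\varepsilon;\{\mathcal B_{t_1},\dots,\mathcal B_{t_r}\})\asymp\min\{r\varepsilon^{-1/2},\varepsilon^{-1}\}.$$

*Proof.* The cutoffs contain a $\sqrt\varepsilon$-separated subset of size at least $c\min\{r,\varepsilon^{-1/2}\}$, so Theorem 3.1 gives the lower bound. For the upper bound, either pool the encoders of Theorem 4.1 for the $r$ metrics, or use Theorem 4.2. ∎

The other rows of the table follow from Theorems 3.2 and 4.2, and from Theorems 3.3 and 4.1.

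**Remark 4.1.** These constructions show that the lower bounds cannot be raised for unrestricted encoders. We do not claim that the encoders can be learned at the same rates, or that their explanations are cheap to compute.

# Appendix

## A Proofs of the lower bounds

In each proof, $\mathcal F$ has $m\ge1$ encoders and gap at most $\varepsilon$ for the metrics in question. We may assume that $\varepsilon$ is below any fixed positive constant, since otherwise the claims follow by decreasing $c$.

### A.1 A dimension bound

**Lemma A.1.** *Let $\nu$ be a probability measure on $\mathbb R^n$, and let $A\ge1$. Let $e_1,\dots,e_M$ be unit vectors in complex $L^2(\nu)$ with*

$$\sum_{i,j}|\langle e_i,e_j\rangle|^2\le AM,\qquad\sum_j|e_j|^2\le AM\quad\nu\text{-a.e.}\tag{A.1}$$

*Let $E$ be a Borel set with $\nu(E^c)\le1/(4A)$. Suppose that each $e_j$ is within $1/2$, in $L^2(E,\nu)$, of a complex linear combination of functions $\hat f$ with $f\in\mathcal F$ and $0<f<1$ on $E$. Then $m+2\ge M/(4A)$.*

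*Proof.* On $E$, each such $\hat f$ lies in the span of $f_*,1,w_1,\dots,w_m$. Extend the approximants by zero outside $E$, and let $\Pi$ be the orthogonal projection onto their span. Its rank is at most $m+2$, and

$$\sum_j\|e_j-\Pi e_j\|^2\le M/4+AM\nu(E^c)\le M/2.$$

Put $S=\sum_j\langle\cdot,e_j\rangle e_j$. By (A.1), its squared Hilbert–Schmidt norm is at most $AM$. Hence

$$M/2\le\sum_j\|\Pi e_j\|^2=\operatorname{tr}(\Pi S)\le\sqrt{(m+2)AM}.\qquad∎$$

In each application we select finitely many models $f\in\mathcal F$. They approximate target scores $g$ whose values lie, $\nu$-a.e., in a fixed compact interval $T\subset(0,1)$. Fix a compact interval $T'\subset(0,1)$ containing $T$ in its interior. We always let $E$ be the set on which all the selected models take values in $T'$. Then

$$|\hat f-\hat g|\le C|f-g|\qquad\nu\text{-a.e. on }E.\tag{A.2}$$

### A.2 Consequences of (H)

Exchanging the group labels if necessary, assume that $B_\eta(t_0)>0$. Since $B_\eta$ is right-continuous, we may move the point in (H) slightly so that $v_0\ne0$ and $P(\eta=t_0)=0$.

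Choose $T=[t_0-2\tau_0,t_0+2\tau_0]\subset(0,1)$ and a compact interval $D\not\ni0$ centered at $v_0$. Take them so short that $T\times D$ lies in the neighborhood in (H), and that $P(\eta\in T)<pB_\eta(t_0)$.

Suppose that a score $g$ equals $\eta$ on $\{\eta\notin T\}$. For $t\in T$ we then have $|B_g(t)-B_\eta(t_0)|\le P(\eta\in T)/p$. Therefore

$$g=\eta\text{ on }\{\eta\notin T\}\quad\Longrightarrow\quad B_g>0\text{ on }T.\tag{A.3}$$

Next, let $\nu_0$ be a probability measure on $T\times D$ with bounded density. By (H), $\nu_0\le CP_Z$, where $P_Z$ is the law of $Z$. The measure $\nu=(d\nu_0/dP_Z)(Z)\,P$ therefore satisfies $\nu\le CP$, and $Z$ has law $\nu_0$ under $\nu$.

### A.3 Proof of Theorem 3.1

**Step 1: the local geometry.** For small $a>0$, choose disjoint nondegenerate compact intervals $\mathcal I,\mathcal H\subset[t_0-a,t_0+a]$. Put $\mathcal H$ to the right of $\mathcal I$ if $v_0>0$, and to the left otherwise. For $t\in\mathcal I$ and $Z(x)\in\mathcal H\times D$, set

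$$\phi_t(x)=\log d(t,\eta(x))-\log|\Delta(x)|.$$

These values lie in a bounded interval $(s_-,s_+)$ with $e^{s_+}=O(a^2)$.

By (2.1), $d(t,\eta)/(t-\eta)^2$ extends to a smooth positive function on $T\times T$. Hence

$$\partial_t\partial_\eta\log d(t,\eta)=2(t-\eta)^{-2}+O(1).$$

Fix $a$ so small that

$$e^{s_+}\le1,\qquad a+\sqrt{e^{s_+}/p}\le2\tau_0,\qquad\partial_t\partial_\eta\log d\ge1\ \text{ on }\mathcal I\times\mathcal H.\tag{A.4}$$

Then shrink both intervals so that, for some constant $J\ne0$,

$$\left|\frac{\sigma^{-1}(\eta)-\sigma^{-1}(t)}J-1\right|\le\frac18\qquad(t\in\mathcal I,\ \eta\in\mathcal H).\tag{A.5}$$

By Section A.2 there is a probability measure $\nu\le CP$ under which $Z\in\mathcal H\times D$, and $\eta$ and $\log|\Delta|$ are independent and uniform on their ranges. Define $\beta>0$ so that the range of $\log|\Delta|$ has length $2\pi/\beta$.

Put $K=\lfloor\sqrt{c_1/\varepsilon}\rfloor\ge1$, where $c_1$ will be chosen small. The constants $C$ below do not depend on $c_1$. Keep a maximal $1/K$-separated subset $\mathcal T$ of the given cutoffs. Then $c(c_1)\,r\le|\mathcal T|\le K$.

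**Step 2: almost orthogonal waves.** For $t\in\mathcal T$ and integers $K<k\le2K$, define

$$e_{t,k}=\exp(\mathrm i\beta k\phi_t).$$

Integration in $\log|\Delta|$ shows that waves with different $k$ are orthogonal.

For equal $k$ and $t\ne t'$, the inner product is the average over $\mathcal H$ of $\exp(\mathrm i\beta k(t-t')\vartheta(\eta))$, where

$$\vartheta(\eta)=\frac{\log d(t,\eta)-\log d(t',\eta)}{t-t'}.$$

We have $\vartheta'\ge1$ by (A.4), and $|\vartheta''|\le C$ by smoothness. One integration by parts gives

$$|\langle e_{t,k},e_{t',k}\rangle|\le\frac C{K|t-t'|}.$$

Since $\mathcal T$ is $1/K$-separated, the squares have a bounded sum over $t'$. Thus (A.1) holds with $M=K|\mathcal T|$ and $A\le C$.

**Step 3: the shape of near-minimizers.** Let $s_-=s_0<\dots<s_N=s_+$ be equally spaced, with $N=\lceil16\beta(s_+-s_-)\rceil K$. The step $\varrho$ satisfies $c/K\le\varrho\le1/(16\beta K)$.

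For $t\in\mathcal T$ and $0\le l\le N$, take the metric $\mathcal B_t$ and the penalty $\omega=e^{s_l}$. Let $f_{t,l}\in\mathcal F$ be given by (2.2). Define

$$\Lambda_x(y)=d(y,\eta(x))+\omega\Delta(x)\mathbf 1_{\{y>t\}},\qquad R_{t,l}(x)=\Lambda_x(f_{t,l}(x))-\inf_y\Lambda_x(y).$$

Every score $g$ satisfies

$$\mathcal L(g)+\omega\mathcal B_t(g)\ge\mathcal L(\eta)+\mathbb E\,\Lambda_X(g(X)),$$

with equality when $B_g(t)\ge0$.

If $\eta(x)\notin T$, then $d(t,\eta(x))>\omega/p$ by (2.1) and (A.4), so $y=\eta(x)$ minimizes $\Lambda_x$. Elsewhere, the infimum is approached by taking $y=\eta(x)$, $y=t$, or $y$ slightly above $t$. By (A.3), the resulting scores have $B_g(t)>0$. The infimum of the penalized objective is therefore $\mathcal L(\eta)+\mathbb E\inf_y\Lambda_X(y)$, and

$$\int R_{t,l}\,d\nu\le C\,\mathbb ER_{t,l}\le C\operatorname{reg}_\omega(f_{t,l})\le C\varepsilon.\tag{A.6}$$

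Now let $Z(x)\in\mathcal H\times D$, and consider the two sides $\{y\le t\}$ and $\{y>t\}$. On the side containing $\eta$, the infimum of $\Lambda_x$ is at $\eta$. On the other side it is attained or approached at $t$. By the choice of $\mathcal H$, the second infimum minus the first equals

$$d(t,\eta)-\omega|\Delta|=|\Delta|\,(e^{\phi_t}-e^{s_l}).$$

Define the target $g_{t,l}$ to be $t$ where $\phi_t\le s_l$, and $\eta$ elsewhere. Let $y_{t,l}(x)\in\{\eta(x),t\}$ be the minimizing point for the side on which $f_{t,l}(x)$ lies. The integral formula in (2.1) gives

$$R_{t,l}\ge(f_{t,l}-y_{t,l})^2+c\,|\phi_t-s_l|\,\mathbf 1_{\{y_{t,l}\ne g_{t,l}\}}.\tag{A.7}$$

In particular, $R_{t,l}\ge c$ wherever $f_{t,l}\notin T'$. We have selected at most $CK^2$ models, so

$$\nu(E^c)\le CK^2\varepsilon\le Cc_1.\tag{A.8}$$

**Step 4: summing the errors.** Fix $t$. Put $R=\sum_lR_{t,l}$, so that $\int R\,d\nu\le CK\varepsilon$. Let $W(x)$ be the number of indices $l$ with $y_{t,l}(x)\ne g_{t,l}(x)$.

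The $j$-th nearest grid point to $\phi_t(x)$ is at distance at least $(j-1)\varrho/2$. If $W\ge2$, then (A.7) gives $R\ge c\varrho W^2$. If $W=1$, it gives $R\ge c\min_l|\phi_t-s_l|$. Hence, for $0<\zeta<1$,

$$W^2\le\mathbf 1_{\{\min_l|\phi_t-s_l|<\zeta\varrho\}}+CKR/\zeta.$$

Under $\nu$, the variable $\phi_t$ has density at most $\beta/2\pi$. The indicator therefore has integral at most $C\zeta$. By (A.7) and Cauchy–Schwarz,

$$\sum_l|f_{t,l}-g_{t,l}|\le\sqrt{(N+1)R}+W.$$

Combining these estimates,

$$\Big\|\sum_l|f_{t,l}-g_{t,l}|\Big\|_{L^2(\nu)}^2\le C(\zeta+c_1/\zeta).\tag{A.9}$$

**Step 5: approximating the waves.** As $l$ increases, $g_{t,l}(x)$ changes exactly once, from $\eta(x)$ to $t$. This happens at an index with $|s_l-\phi_t(x)|\le\varrho$. By (A.5) and $\beta k\varrho\le1/8$,

$$\Big|\frac1J\sum_{l=1}^Ne^{\mathrm i\beta ks_l}(\hat g_{t,l-1}-\hat g_{t,l})-e_{t,k}\Big|\le\frac14.$$

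Replace each $\hat g_{t,l}$ by $\hat f_{t,l}$. By (A.2) and (A.9) with $\zeta=\sqrt{c_1}$, the expression changes by at most $Cc_1^{1/4}$ in $L^2(E,\nu)$. For a small fixed $c_1$, this and (A.8) verify the hypotheses of Lemma A.1. Hence

$$m+2\ge cK|\mathcal T|\ge c\,r\,\varepsilon^{-1/2}.\qquad∎$$

### A.4 Proof of Theorem 3.2

**Step 1: prescribing the minimizer.** Let $q\ge0$ be a nonzero function that vanishes outside $T$ and has $\operatorname{Lip}(q)\le p/2$. Set

$$\omega=\int bq\,dt,\qquad\mu(dt)=\omega^{-1}b(t)q(t)\,dt.$$

The map $y\mapsto y+\Delta q(y)$ has slope at least $1/2$ and fixes every point outside $T$. Thus the equation

$$g+\Delta\,q(g)=\eta\tag{A.10}$$

defines a score. It equals $\eta$ on $\{\eta\notin T\}$ and lies in $T$ elsewhere, so $B_g>0$ on $T$ by (A.3). For any score $f$, the inequality $|B_f|\ge B_f$ and Fubini's theorem give

$$\operatorname{reg}_\omega(f)\ge\mathbb E\int_g^f b(s)\big(s+\Delta q(s)-\eta\big)\,ds\ge\tfrac12\,\mathbb E(f-g)^2.\tag{A.11}$$

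**Step 2: oscillating densities.** Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $T$ and equals $1$ on $[t_0-\tau_0,t_0+\tau_0]$. Let $a>0$ be small, with $1/a$ an integer, and let $K\ge1$ be an integer. For integers $K<j\le2K$ and $K/a<k\le2K/a$, put

$$q_0(y)=\frac jk\,\chi(y),\qquad q_1(y)=\chi(y)\Big(\frac jk+\frac{a^3}K\cos\frac{2\pi ky}a\Big).$$

In this step, $O(a)$ is uniform in $K,j,k$. Since $a/2\le j/k\le2a$, both functions are nonnegative, and their suprema and Lipschitz constants are $O(a)$. Their penalties satisfy $\omega\asymp a$. For small $a$, Step 1 therefore applies with $\omega\le1$, and the densities are $C_0$-Lipschitz for a fixed $C_0$.

Let $g_0,g_1$ be the corresponding solutions of (A.10). Choose $\nu$ as in Section A.2 so that $Z$ is uniform on the square of side $a$ centered at $(t_0,v_0)$. There both solutions equal $t_0+O(a)$, so $\chi(g_0)=\chi(g_1)=1$ and

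$$g_0=\eta-\frac jk\Delta,\qquad g_0-g_1=\frac{a^3}K\,\Delta\cos\frac{2\pi kg_1}a.$$

In particular, $2\pi k(g_1-g_0)/a=O(a)$. The mean value theorem now yields

$$\hat g_0-\hat g_1=\frac{a^3v_0\,(\sigma^{-1})'(t_0)}K\Big(\cos\frac{2\pi(k\eta-j\Delta)}a+O(a)\Big).\tag{A.12}$$

Fix $a$ so small that the last error is at most $1/8$.

**Step 3: the dimension.** The $M=K^2/a$ functions $\sqrt2\cos(2\pi(k\eta-j\Delta)/a)$ are orthonormal in $L^2(\nu)$ and satisfy (A.1) with $A=2$.

By (2.2) and (A.11), each of the $2M$ targets is within $C\sqrt\varepsilon$ of a model in $\mathcal F$, in $L^2(\nu)$. Thus $\nu(E^c)\le CK^2\varepsilon$. By (A.2) and (A.12), each wave is within $\sqrt2/8+CK\sqrt\varepsilon$ of a multiple of some $\hat f_0-\hat f_1$, in $L^2(E,\nu)$.

Take $K=\lfloor\sqrt{c_1/\varepsilon}\rfloor$ with $c_1$ small. Lemma A.1 gives $m+2\ge M/8\ge c/\varepsilon$. ∎

### A.5 Proof of Theorem 3.3

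Divide $[0,1]$ into four intervals as follows.

| Interval | $I$ | $J$ | $L$ | $R$ |
|---|---|---|---|---|
| Length | $1/6$ | $1/6$ | $1/3$ | $1/3$ |
| $\Delta$ | $1/2$ | $3/2$ | $-1/2$ | $-1/2$ |
| $\eta$ | affine, from $1/4$ to $3/4$ | $1/4$ | $1/4$ | $3/4$ |

These data are realized by $\mathbb P(G=0\mid X)=1/2+\Delta/4$ and $Y\mid X\sim\operatorname{Bernoulli}(\eta)$.

**Step 1: a transport problem.** We adapt to $W_1$ the reduction used in [5, 6]. Let $P^\pm=\max(\pm\Delta,0)\,P$. Then $P^+$ gives masses $1/12$ and $1/4$ to $I$ and $J$, while $P^-$ gives mass $1/6$ to each of $L$ and $R$.

Since $B_f(t)=P^+(f>t)-P^-(f>t)$, the formula for $W_1$ on the line gives

$$\mathcal L(f)-\mathcal L(\eta)+\omega\mathcal B_{W_1}(f)=\min_\gamma\int Q_{x,x'}(f(x),f(x'))\,d\gamma.\tag{A.13}$$

Here $\gamma$ ranges over the couplings of $P^+$ and $P^-$, and

$$Q_{x,x'}(y,y')=\frac{d(y,\eta(x))}{\Delta(x)}+2d(y',\eta(x'))+\omega|y-y'|.$$

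For $\eta\in[1/4,3/4]$ we have $\partial_y^2d\ge2$, so $Q$ is uniformly strongly convex. Its unique minimizer is continuous in $(\eta(x),\omega)$ and uniformly Lipschitz in $\omega$. Both of its coordinates lie between $\eta(x)$ and $\eta(x')$, because clipping to that interval does not increase $Q$.

For $x'\in S$ with $S\in\{L,R\}$, write $y_S(x)$ for the first coordinate of the minimizer and $Q_S(x)$ for the minimum. If $\omega>0$ and $\eta(x)\ne\eta(x')$, then $y_S(x)\ne\eta(x)$. Otherwise the optimality condition in $y$ would make the subgradient of $|y-y'|$ vanish, forcing both $y=y'$ and $y'=\eta(x')$. Consequently, $y_L<y_R$ on $I$.

**Step 2: a moving jump.** The difference $Q_R-Q_L$ is a constant $\psi_\omega$ on $J$. On $I$ it is a function $\Psi_\omega(\eta)$, and the envelope theorem gives

$$\Psi_\omega'(\eta)=-2\int_{y_L}^{y_R}b(s)\,ds<0.$$

Moreover,

$$\Psi_\omega(1/4)>\psi_\omega>0>\Psi_\omega(3/4).$$

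For the first inequality, note that $Q_L=0$ when $\eta=1/4$, and that the weight $1/\Delta$ is larger on $I$ than on $J$.

There is thus a unique $\tau(\omega)\in(1/4,3/4)$ with $\Psi_\omega(\tau(\omega))=\psi_\omega$, and $\tau$ is continuous on $(0,1]$. By (2.1), $Q_S(x)=\omega|\eta(x)-\eta(x')|+O(\omega^2)$ uniformly. Hence $1-2\tau(\omega)=1/2+O(\omega)$, so $\tau(\omega)\to1/4$ as $\omega\to0$.

Fix $\omega_0\in(0,1)$ with $\tau(\omega_0)<\tau(1)$. By compactness, $y_R-y_L\ge c$ on $I$ and $\Psi_\omega'\le-c$, uniformly for $\omega\in[\omega_0,1]$.

**Step 3: stability.** Let $\omega\in[\omega_0,1]$. On $I$, define $g_\omega=y_L$ where $\eta\le\tau(\omega)$, and $g_\omega=y_R$ elsewhere. Call a pair $(x,x')\in I\times S$ *mismatched* if $y_S(x)\ne g_\omega(x)$.

Subtracting $\psi_\omega\mathbf 1_{\{x'\in R\}}$ from the cost changes the integral of every coupling by the same amount. Therefore

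$$\int Q_S(x)\,d\gamma=V_\omega+\int_{\text{mismatched}}|\Psi_\omega(\eta)-\psi_\omega|\,d\gamma,$$

where $V_\omega$ does not depend on $\gamma$.

Since $1/12<1/6$, we can send each part of $I$ to its preferred interval and fill the remainders of $L$ and $R$ from $J$. This coupling has no mismatches, and it can be induced by a piecewise affine bijection. Assigning to each matched pair the minimizer of $Q$ defines a score. So the infimum of (A.13) over scores is at most $V_\omega$.

Let $f_\omega\in\mathcal F$ be given by (2.2), and let $\gamma$ attain (A.13) for it. Strong convexity and Step 2 give

$$\int_{x\in I}(f_\omega-y_S)^2\,d\gamma+\int_{\text{mismatched}}|\eta-\tau(\omega)|\,d\gamma\le C\varepsilon.$$

Splitting at $|\eta-\tau(\omega)|=\sqrt\varepsilon$ shows that the mismatched mass is at most $C\sqrt\varepsilon$. With $\nu$ uniform on $I$, it follows that

$$\|f_\omega-g_\omega\|_{L^2(\nu)}^2\le C\sqrt\varepsilon.\tag{A.14}$$

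**Step 4: the dimension.** Let $M$ be a large integer. By the intermediate value theorem, choose $\omega_0<\omega_1<\dots<\omega_{2M}\le1$ so that the values $\tau(\omega_j)$ are equally spaced from $\tau(\omega_0)$ to $\tau(1)$. At least $M$ indices $j$ satisfy $\omega_j-\omega_{j-1}\le1/M$. Keep $M$ of them.

For these indices, set

$$u_j=\hat g_{\omega_{j-1}}-\hat g_{\omega_j},\qquad S_j=\{x\in I:\ \tau(\omega_{j-1})<\eta(x)\le\tau(\omega_j)\}.$$

The sets $S_j$ are disjoint, with $\nu(S_j)\asymp1/M$. We have $c\le u_j\le C$ on $S_j$, and $|u_j|\le C/M$ on $I\setminus S_j$. Thus the functions $e_j=u_j\mathbf 1_{S_j}/\|u_j\mathbf 1_{S_j}\|$ are orthonormal and satisfy (A.1) with $A\le C$.

Define $E$ as in Section A.1, with $T=[1/4,3/4]$. By (A.14), $\nu(E^c)\le CM\sqrt\varepsilon$. By (A.2), each $e_j$ is within $C\sqrt M\,(M^{-1}+\varepsilon^{1/4})$ of a multiple of $\hat f_{\omega_{j-1}}-\hat f_{\omega_j}$, in $L^2(E,\nu)$.

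Take $M=\lfloor c_1\varepsilon^{-1/2}\rfloor$ with $c_1$ small. For small $\varepsilon$, Lemma A.1 applies and gives $m+2\ge cM$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 4.1

Write $\mathcal B=\mathcal B_\mu^h$. The constant score $1/2$ has zero bias, so it suffices to match the scores with $\mathcal L(g)\le\mathcal L(1/2)$. Let $\mathcal A\subset[-1,1]^2$ be the set of their pairs $(\mathcal L(g),\mathcal B(g))$, and let $\mathcal K$ be its convex hull.

**Step 1: lists of models.** For $0<\zeta\le1$, every compact convex subset of $[-1,1]^2$ is within Hausdorff distance $\zeta/2$ of an inscribed polygon with at most $C\zeta^{-1/2}$ vertices [15]. Apply this to the closure of $\mathcal K$. By Carathéodory's theorem, each vertex is within $\zeta/2$ of a convex combination of three points of $\mathcal A$. We obtain a set $\mathcal A(\zeta)\subset\mathcal A$ of size at most $C\zeta^{-1/2}$ whose convex hull is within $\zeta$ of every point of $\mathcal K$.

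Each point of that hull is a convex combination of three points of $\mathcal A(\zeta)$, one of which has weight at least $1/3$. With $\mathbb D$ the closed unit disk, this gives

$$\mathcal K\subset\tfrac13\mathcal A(\zeta)+\tfrac23\mathcal K+\zeta\mathbb D.\tag{B.1}$$

Let $\zeta_k=(4/3)^k\varepsilon$, and let $N$ be the first index with $\zeta_N>1$. For $k<N$, put $\mathcal A_k=\mathcal A(\zeta_k)$ and $\alpha_k=\frac13(2/3)^k$. Let $\mathcal A_N$ consist of the pair of the constant score $1/2$, and put $\alpha_N=(2/3)^N<\varepsilon$.

Iterate (B.1). The errors sum to at most $\sum_k(2/3)^k\zeta_k\le9\varepsilon$, and $\mathcal K$ has diameter less than $3$. Hence

$$\mathcal K\subset\sum_{k=0}^N\alpha_k\mathcal A_k+12\varepsilon\mathbb D,\qquad\sum_k|\mathcal A_k|\le C\varepsilon^{-1/2}.\tag{B.2}$$

Let $\mathcal G_k$ contain one score for each point of $\mathcal A_k$.

**Step 2: splitting the population.** We use Lyapunov's theorem [16] in the following form. If $P$ is atomless, then for finitely many integrable functions $\varphi$ and weights $\alpha_k\ge0$ summing to one, there is a Borel partition $(A_k)$ with $\int_{A_k}\varphi\,dP=\alpha_k\int\varphi\,dP$ for every $k$ and $\varphi$.

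For each $g$, the family $\{\Delta\mathbf 1_{\{g>t\}}:t\in\mathbb R\}$ is totally bounded in $L^1(P)$, because the sets are nested. Apply Lyapunov's theorem to $\ell(g,\eta)$ and to a finite $\varepsilon/(N+1)$-net of this family, for all $g\in\bigcup_k\mathcal G_k$.

For any choices $g_k\in\mathcal G_k$, the score $f=\sum_k\mathbf 1_{A_k}g_k$ then satisfies

$$\mathcal L(f)=\sum_k\alpha_k\mathcal L(g_k),\qquad\sup_t\Big|B_f(t)-\sum_k\alpha_kB_{g_k}(t)\Big|\le\varepsilon.$$

Since $h$ is convex and 1-Lipschitz, $\mathcal B(f)\le\sum_k\alpha_k\mathcal B(g_k)+\varepsilon$.

Take as encoders $f_*$ and the functions $\mathbf 1_{A_k}\hat g$ with $g\in\mathcal G_k$. The family contains every such $f$, so its gap is at most $13\varepsilon$ by (B.2). Replacing $\varepsilon$ by $\varepsilon/13$ completes the proof. ∎

### B.2 Concave functions along the Hilbert curve

The Hilbert curve [17] is a continuous surjection $\Gamma:[0,1]\to[0,1]^2$. It maps the intervals $[j4^{-k},(j+1)4^{-k}]$, which we call 4-adic, onto distinct closed dyadic squares of side $2^{-k}$. Adjacent intervals of equal length go to squares that share an edge. In particular, $|\Gamma(s)-\Gamma(s')|\le C|s-s'|^{1/2}$.

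Stratification along this curve is used in numerical integration [18]. The next lemma combines it with local Sobolev estimates, in the manner of Birman and Solomyak [19].

**Lemma B.1.** *Let $U:\mathbb R^2\to\mathbb R$ be concave and 1-Lipschitz. Let $I_i\subset[0,1]$ be finitely many closed intervals with disjoint interiors. Let $\lambda_i$ be a probability measure on $\Gamma(I_i)$ with mean $z_i$. Then, for an absolute constant $C$,*

$$\sum_i\Big(U(z_i)-\int U\,d\lambda_i\Big)\le C.$$

*Proof.* By mollification we may assume that $U$ is smooth. Set $\mathfrak m(S)=-\int_S\operatorname{tr}\nabla^2U$. Concavity gives $\int_S\|\nabla^2U\|\le\mathfrak m(S)$, and the divergence theorem gives $\mathfrak m([0,1]^2)\le4$.

If $S$ is a square or a rectangle with side ratio two, there is an affine function $a_S$ with

$$\sup_S|U-a_S|\le C\int_S\|\nabla^2U\|\le C\,\mathfrak m(S).\tag{B.3}$$

This is the scale-invariant form of the planar embedding $W^{2,1}\subset L^\infty$; see [20, Section 4.3].

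Degenerate intervals contribute zero, so fix a nondegenerate $I=I_i$. Pick a point of $I\cap4^{-k}\mathbb Z$ with $k\ge0$ minimal, and expand its distances to the two endpoints in base four. This tiles $I$, except possibly for its endpoints, by 4-adic intervals. Starting from a longest tile, the lengths are nonincreasing in each direction, and each length occurs at most six times.

Let $S_0,S_1,\dots$ be the images of the tiles in one direction, starting with that longest tile. The square $S_{j+1}$ shares an edge with a square $S'\subset S_j$ of its own size. Apply (B.3) to $S_j$, to $S_{j+1}$ and to the rectangle $R=S'\cup S_{j+1}$. This bounds $|a_{S_j}-a_R|$ on $S'$, and $|a_R-a_{S_{j+1}}|$ on $S_{j+1}$, by $C\mathfrak m(S_j\cup S_{j+1})$.

All squares $S_l$ with $l>j$ lie within a constant number of side lengths of $S_{j+1}$. As the functions being compared are affine,

$$|a_{S_j}-a_{S_{j+1}}|\le C\,\mathfrak m(S_j\cup S_{j+1})\quad\text{on }\bigcup_{l>j}S_l.$$

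Let $\mathfrak m_i$ be the total $\mathfrak m$-mass of the images of the tiles of $I$. Telescoping in both directions and using continuity, we get $|U-a_{S_0}|\le C\mathfrak m_i$ on $\Gamma(I)$.

The mean $z_i$ need not lie in $\Gamma(I)$, but it is within a constant number of side lengths of $S_0$. Concavity of $U-a_{S_0}$ along the ray from the center of $S_0$ therefore gives $(U-a_{S_0})(z_i)\le C\mathfrak m_i$. Since $a_{S_0}$ is affine, the $i$-th term of the sum is at most $C\mathfrak m_i$. All the squares have disjoint interiors, so $\sum_i\mathfrak m_i\le4$. ∎

### B.3 Proof of Theorem 4.2

In this section, constants depend only on $p$ and $\kappa$. Identify $[0,1]\times[-1/p,1/p]$ affinely with the unit square.

**Step 1: the cells.** Let $Q$ be the quantile function of the Borel variable $\min\Gamma^{-1}(Z)$. On an atomless space, every real random variable is almost surely its quantile function evaluated at a uniform variable [21]. So there is a Borel function $\xi(x)$, uniform on $[0,1]$, with $Z=\Gamma(Q(\xi))$ almost surely. We regard $\Delta$ as a function of $\xi$.

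Starting at $u=0$, form successive cells $\{u<\xi\le u'\}$ by the first applicable rule.

1. If $u+\delta\ge1$, take $u'=1$ and stop.
2. If $\Delta$ has constant sign on $(u,u+\delta]$ and $0<\sup|\Delta|\le2\inf|\Delta|$ there, choose $u'\le u+\delta$ so that $|\int_u^{u'}\Delta|$ is the largest integer power of two not exceeding $|\int_u^{u+\delta}\Delta|$. Call this cell *regular*.
3. Otherwise, take $u'=u+\delta$.

A regular cell has mass at least $\delta/4$. So there are at most $4/\delta+1$ cells $A_i$, each of mass at most $\delta$. On $A_i$, the variable $Q(\xi)$ lies in the interval $I_i=[Q(u^+),Q(u')]$, and these intervals have disjoint interiors.

Put $q_i=\int_{A_i}\Delta\,dP$, so that $|q_i|\le\delta/p$. On a cell formed by rule 3,

$$\sup|\Delta|\le2\operatorname{osc}\Delta\le C|I_i|^{1/2}.$$

Including the single cell formed by rule 1, we obtain

$$\sum_{i\text{ not regular}}q_i^2\le C\delta^2.\tag{B.4}$$

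**Step 2: a randomized score.** Let $g$ be $\mathcal S$-valued. Choose a finite grid $\mathcal Y\subset\mathcal S$ that contains the endpoints and has mesh at most $\delta$. Refine it so that $g$ falls strictly between any two consecutive points with probability at most $\delta$. Rounding $g$ up to the grid changes its loss and every $B_g(t)$ by at most $C\delta$. We may therefore assume that $g$ is $\mathcal Y$-valued.

Let $(\bar\eta_i,\bar\Delta_i)$ be the mean of $Z$ on $A_i$. For probability vectors $\pi_i$ on $\mathcal Y$, define

$$\mathcal L(\pi)=\sum_iP(A_i)\sum_y\pi_i(y)\,\ell(y,\bar\eta_i),\qquad B_\pi(t)=\sum_iq_i\sum_{y>t}\pi_i(y).$$

Since $\ell$ is affine in $\eta$, these are the loss and disparity of a cellwise constant score when every $\pi_i$ is a point mass. We claim that some $\pi$ satisfies (4.1). The argument is that of the Blackwell–Le Cam randomization criterion [22].

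It suffices to consider $t\in\mathcal Y$. By the minimax theorem, it then suffices to prove

$$\min_\pi\Big\{\lambda\big(\mathcal L(\pi)-\mathcal L(g)\big)+\sum_{t\in\mathcal Y}\alpha_t\big(B_\pi(t)-B_g(t)\big)\Big\}\le C\delta\tag{B.5}$$

whenever $0\le\lambda\le1$ and $\sum_t|\alpha_t|\le1$. Put

$$U(u,v)=\min_{y\in\mathcal Y}\Big\{\lambda\,\ell(y,u)+v\sum_t\alpha_t\mathbf 1_{\{y>t\}}\Big\}.$$

This is a minimum of affine functions with bounded slopes, so it is concave and $C$-Lipschitz on $\mathbb R^2$.

The terms of (B.5) involving $\pi$ have minimum $\sum_iP(A_i)U(\bar\eta_i,\bar\Delta_i)$. The terms involving $g$, which are subtracted, total at least $\mathbb EU(Z)$. The left side of (B.5) is thus at most

$$\sum_iP(A_i)\Big(U(\bar\eta_i,\bar\Delta_i)-\mathbb E[U(Z)\mid A_i]\Big).$$

Each bracket is nonnegative and $P(A_i)\le\delta$, so Lemma B.1 proves (B.5).

**Step 3: rounding the regular cells.** We use the slot construction of Shmoys and Tardos [23]. Consider the $N$ regular cells that share one value $q_i=q$. List their masses $\pi_i(y)$ in increasing order of $y$, and cut the list into $N$ slots of unit mass.

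The amounts that the cells place in the slots form a doubly stochastic matrix. By Birkhoff's theorem, it is the mean of a random permutation matrix. Draw this permutation. Give each cell a value $y_i$ drawn from the normalized part of $\pi_i$ in its assigned slot.

Then $y_i$ has law $\pi_i$. For each $t$, at most one slot contains values on both sides of $t$. Hence, in every outcome and for every $t$,

$$\Big|\sum_i\mathbf 1_{\{y_i>t\}}-\sum_i\sum_{y>t}\pi_i(y)\Big|\le1.$$

Choose an outcome whose loss is at most its mean, and do the same for every $q$. The values $q$ are signed powers of two with $|q|\le\delta/p$. In total, the loss does not increase and the disparity changes by at most $4\delta/p$.

**Step 4: rounding the other cells.** Draw their values $y_i\sim\pi_i$ independently. Symmetrize, condition on the values, order the cells by $y_i$, and apply Doob's inequality. Together with (B.4), this gives

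$$\mathbb E\sup_t\Big|\sum_iq_i\Big(\mathbf 1_{\{y_i>t\}}-\sum_{y>t}\pi_i(y)\Big)\Big|\le4\Big(\sum_iq_i^2\Big)^{1/2}\le C\delta.$$

By Markov's inequality, the supremum is at most $20C\delta$ with probability at least $19/20$.

Feige's inequality [24] states that a sum of independent nonnegative variables, each of mean at most $s$, is less than its mean plus $s$ with probability at least $1/13$. Apply it to the variables $P(A_i)(\ell(y_i,\bar\eta_i)+1)\in[0,C\delta]$. It shows that the loss increases by at most $C\delta$ with probability at least $1/13$. Since $1/13>1/20$, some outcome satisfies both bounds. This proves (4.1).

**Step 5: all metrics.** Clipping an arbitrary score to $\mathcal S$ does not increase its loss. It also leaves each $B_g(t)$ unchanged or replaces it by zero, so it increases no metric of Definition 2.1.

Take as encoders $f_*$ and the indicators of the cells. Since every $h$ is 1-Lipschitz and every $\mu$ is a probability measure, (4.1) bounds all the gaps by $C\delta$. Choosing $\delta$ to be a small multiple of $\varepsilon$ completes the proof. ∎
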